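# The Minimax Classification Error of Learning from Quantized and Sparsified Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel matrices are often sparsified or quantized before a support vector machine (SVM) is trained on them. We determine the unavoidable loss in classification accuracy for every scheme that quantizes the entries independently, possibly after adding Gaussian noise, using a shift-invariant random set of thresholds known to the learner. The entries of the test point are reduced in the same way. The benchmark is half the best hinge risk over a ball of radius $R\ge2$. Each scheme has an explicit resolution function $\rho$. With $m$ training points, the minimax excess error over all distributions and all kernels bounded by one is $\min\{1,R\delta\}$ up to universal constants, where $m\delta^2\rho(\delta)=1$. It is attained in polynomial time by decoding the matrix and then running an ordinary SVM. Sparsification, dithered quantization and Gaussian noise of comparable variance give the three different rates $m^{-1/2}$, $m^{-1/3}$ and $m^{-1/4}$. We also obtain the tradeoff, up to logarithmic factors, under a bound on the effective dimension that is at least logarithmically large.

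**Keywords:** Support vector machines, approximate kernel matrices, dithered quantization, sparsification, minimax rates.

## 1 Introduction

An SVM sees its data through the kernel matrix, and this matrix is often too expensive to compute, store or transmit in full. Two standard remedies are to drop entries at random and to round them to a few bits [2]. Anyone who applies them needs to know how much reduction is compatible with a given loss in accuracy.

Nguyen, Huang and Joseph [1] posed this question and asked for an answer simple enough to use. They summarized a reduction scheme by the variance of its entrywise error and derived an approximate bound on the change in an estimate of the SVM's error. They left open the effect of quantized and sparsified kernels on convergence rates.

Later work gives perturbation bounds for an SVM trained on an approximate matrix [3], including matrices estimated from noisy measurements [4,5]. There are also sharp analyses of column sampling [6,7], and lower bounds for learners that read few exact entries [8]. These results do not identify the best error that a given entrywise scheme permits. One-bit matrix completion [9,10] bounds the average entrywise error, which by itself is too weak for this purpose.

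This paper determines that error for a large family of schemes. Our contributions are as follows.

(i) We attach to each scheme a *resolution function* $\rho$. For a noiseless quantizer, $\rho(\delta)$ is the probability that a threshold falls in a given interval of length $\delta$. We prove that a small excess error $\epsilon$ requires, and can be achieved with,
$$m\asymp\frac{(R/\epsilon)^2}{\rho(\epsilon/R)}\tag{1}$$
examples in the worst case over bounded kernels and distributions. The numerator is the classical sample size, and the denominator is the whole price of the reduction. No logarithmic factors are lost.

(ii) Under a bound $d$ on the effective dimension at scale $\lambda=(\epsilon/R)^2$, the corresponding sample size is $d/\rho(\lambda\sqrt d)$. This holds up to logarithmic factors, provided that $d$ is at least of order $\log(1/\lambda)$ and this sample size is at least the classical $1/\lambda$.

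The model has three restrictions. Entries are reduced independently, the thresholds are shift invariant and known to the learner, and the test point's entries are also reduced. In particular, quantization of the covariates, which [1] also considers, is not covered.

Several of our ideas have precedents. Treating quantization as independent noise is known to be wasteful in signal recovery [11], and the exponent $1/3$ also occurs in quantized compressed sensing [12]. Fast entrywise rates under a max-norm constraint are due to [13]. Our first decoder combines the use of Grothendieck's inequality in [14] with cross-fitting [15]. Our second adapts stagewise matrix completion [16,17] and leave-one-out eigenvector analysis [18] to matrices of full rank. The anti-concentration step in our lower bound is in the spirit of [19].

Section 2 sets up the model. Section 3 states the results and their ingredients, Section 4 evaluates them for standard schemes, and Section 5 concludes. All proofs are in the Appendix.

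## 2 SVM Classification from Reduced Kernel Matrices

### 2.1 SVM Background

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a measurable kernel with a separable feature space and $K(x,x)\le1$. Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. from a distribution $P$, with $Y_i\in\{\pm1\}$ and $n=m+1$. Point $n$ is the test point. We also write $K$ for the $n\times n$ kernel matrix.

With the hinge loss $\phi(z)=(1-z)_+$, our benchmark is
$$L_R=\tfrac12\inf_{\|\mathrm w\|\le R}\mathrm E\,\phi\big(Y\langle \mathrm w,\Phi(X)\rangle\big).$$
For a universal kernel, $L_R$ decreases to the Bayes error as $R\to\infty$. That limit is what the classification error coefficient of [1] estimates.

For a positive semidefinite matrix $M_{ij}=\langle\psi_i,\psi_j\rangle$ and $\nu>0$, the SVM's primal and dual problems have the common value
$$
\begin{aligned}
V(M)&=\min_{\mathrm w}\ \frac1n\sum_i\phi(Y_i\langle \mathrm w,\psi_i\rangle)+\frac\nu2\|\mathrm w\|^2\\
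&=\max_{\alpha\in[0,1]^n}\ \frac1n\sum_i\alpha_i-\frac1{2\nu n^2}\sum_{i,j}\alpha_i\alpha_jY_iY_jM_{ij}.
\end{aligned}\tag{2}
$$
The *SVM on $M$* solves the primal problem with the $n$-th loss term omitted. It clips $\langle\mathrm w,\psi_n\rangle$ to $[-1,1]$ and predicts a random sign with this mean.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.2 Entrywise Reduction Schemes

A scheme replaces each entry $t=K_{ij}$, $i<j\le n$, by a random *report* with a known law $Q_t$. We make two assumptions.

**A0.** Given the data, the reports are independent.

**A1.** The scheme is specified by a noise level $\sigma\ge0$ and a random closed set of thresholds $\Xi\subset\mathbb R$. The law of $\Xi$ is shift invariant, and $\Xi$ is nonempty with positive probability. The report of $t$ consists of $\Xi$ and $\Xi\cap(-\infty,t+\sigma G)$, where $G$ is an independent standard normal variable.

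In practice $\Xi$ comes from a shared seed, so only the cell containing $t+\sigma G$ is transmitted. Random sparsification has $\Xi=\mathbb R$ with probability $p$ and $\Xi=\emptyset$ otherwise. Dithered quantization with step $a$ has $\Xi$ equal to a uniform random shift of $a\mathbb Z$. Irregular grids, random step sizes and mixtures of these schemes are all allowed.

A learner sees the reports and $Y_1,\dots,Y_m$, and predicts $\hat Y$. The *minimax excess error* is
$$\mathcal E_m(R)=\inf_{\hat Y}\ \sup_{K,P}\ \big\{\Pr(\hat Y\ne Y_n)-L_R\big\}.$$
Our upper bounds do not use the diagonal of $K$, and our lower bounds hold even if it is known. Statements about running time assume that the function $\pi$ below can be evaluated and that the first threshold in an interval can be located.

## 3 Resolution and the Effects of Data Reduction

### 3.1 The Resolution Function

**Definition 1.** *Let $\pi(s)=\Pr(\Xi\cap[0,s]\neq\emptyset)$. The **resolution function** of the scheme and its **critical scale** are*
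$$\rho(\delta)=\pi(\delta+\sigma)\,\frac{\delta^2}{(\delta+\sigma)^2},\qquad \delta_m=\inf\{\delta>0:\ m\delta^2\rho(\delta)\ge1\}.$$

The function $\pi$ is positive, nondecreasing and subadditive. Hence $\rho$ is nondecreasing, $0<\rho\le1$, $\rho(2\delta)\le8\rho(\delta)$, and $\delta_m\ge m^{-1/2}$.

**Theorem 1.** *Under A0 and A1, for all $m\ge1$ and $R\ge2$,*
$$c\min\{1,R\delta_m\}\ \le\ \mathcal E_m(R)\ \le\ C\min\{1,R\delta_m\}.$$
*The constants do not depend on the scheme. The upper bound is attained by the SVM on a matrix computed from the reports in polynomial time, without using the labels.*

### 3.2 Effects of the Effective Dimension

The worst case in Theorem 1 has a flat spectrum, and faster decay can help. Let $\Sigma=\mathrm E\,\Phi(X)\otimes\Phi(X)$ and define the effective dimension
$$d_\infty(\lambda)=\operatorname*{ess\,sup}\ \big\langle\Phi(X),(\Sigma+\lambda)^{-1}\Phi(X)\big\rangle .$$
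We always have $d_\infty(\lambda)\le1/\lambda$. Let $\mathcal E_m(R;\lambda,d)$ be the minimax excess error over the pairs $(K,P)$ with $d_\infty(\lambda)\le d$.

**Theorem 2.** *Assume A0 and A1. Let $R\ge2$, $0<\lambda\le1/2$ and $1\le d\le1/\lambda$, and set*
$$m_0=\frac{d}{\rho(\lambda\sqrt d)}.$$

*(a) If $m\ge1/\lambda$ and $m\ge Cm_0\log^3m$, then $\mathcal E_m(R;\lambda,d)\le CR\sqrt\lambda$. This is attained in polynomial time by a learner that knows $\lambda$ and $d$.*

*(b) If $m\le cm_0$ and $d\ge C\log(1/\lambda)$, then $\mathcal E_m(R;\lambda,d)\ge c\min\{1,R\sqrt\lambda\}$.*

No eigengap or finite rank is assumed. The learner needs about $d$ informative entries in each row, where an entry is informative if it resolves differences of size $\lambda\sqrt d$.

### 3.3 Technical Issues

The first lemma explains why $\rho$ governs both bounds. Given a guess of an entry, its report corrects the guess without bias, and the variance shrinks as the guess improves. Conversely, reports of nearby values are hard to tell apart. We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

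**Lemma 1.** *Assume A1 and let $\delta>0$.*

*(a) From any $u\in\mathbb R$ and the report of $u+e$, one can compute a randomized estimate $\hat e$ with*
$$\mathrm E\hat e=e,\qquad \mathrm E\hat e^2\le C\,\frac{\delta^2+e^2}{\rho(\delta)},\qquad|\hat e|\le\frac{|e|+(3+|G|)\delta}{\rho(\delta)}.$$
*These statements remain true if $G$ is conditioned on $|G|\le g_0$, for any $g_0>0$.*

*(b) For all $t$ and $e$, we have $H^2(Q_{t+e},Q_t)\le C\rho(\delta)(1+e^2/\delta^2)$.*

The SVM needs an estimate of $K$ that is accurate in the cut norm
$$\|A\|_\square=n^{-2}\max_{u,v\in[-1,1]^n}u^TAv .$$

**Lemma 2.** *Let $\hat K$ be a random positive semidefinite matrix with diagonal at most $\kappa$ and $\mathrm E\|\hat K-K\|_\square\le\eta$. Suppose the joint law of $\hat K$ and the sample is invariant under permutations of the indices. Then the SVM on $\hat K$ with $\nu=R^{-1}\sqrt{\eta+2\kappa/n}$ has error at most $L_R+\frac R2\sqrt{\eta+2\kappa/n}$.*

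Both of our decoders alternate between correcting a guess by Lemma 1(a) and using positive semidefiniteness to improve the guess.

**Proposition 1.** *Assume A0, A1 and $n\delta^2\rho(\delta)\ge1$. A polynomial-time decoder returns a positive semidefinite $\hat K$ with diagonal at most $1$ such that $\mathrm E\|\hat K-K\|_\square\le C\delta^2$ for every kernel matrix $K$.*

**Proposition 2.** *Assume the hypotheses of Theorem 2(a) and $d_\infty(\lambda)\le d$. There is an index set $I\ni n$ with $|I|\ge n/4$, and a polynomial-time decoder that treats the indices in $I$ symmetrically. It returns a positive semidefinite $\hat K$ on $I$ with diagonal at most $31$. With probability at least $1-1/n$, the spectral norm satisfies $\|\hat K-K_{II}\|\le40\lambda|I|$.*

The lower bound holds for arbitrary report laws and does not need A1.

**Proposition 3.** *Assume A0. Let $d\ge C$ be an integer, $0<\lambda\le1/(2d)$, $\delta=\lambda\sqrt d$ and $R\ge2$. Suppose that for some $h>0$ with $mh\le cd$,*
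$$H^2(Q_{1/2+e},Q_{1/2})\le h\,(1+e^2/\delta^2)\qquad\text{for all }|e|\le\tfrac12 .$$
*Then every learner has excess error at least $c\min\{1,R\sqrt\lambda\}-e^{-cd}$ on some pair $(K,P)$. This pair satisfies $d_\infty(\lambda')\le1+d\min\{1,\lambda/\lambda'\}$ for all $\lambda'>0$.*

### 3.4 Practical Issues

Suppose a small excess error $\epsilon$ is permissible. By Theorem 1 and the doubling property of $\rho$, the condition
$$\rho(\epsilon/R)\ \gtrsim\ \frac{R^2}{m\epsilon^2}$$
is necessary and sufficient in the worst case, up to its constant. This is (1), and it can be checked before any data are collected. It involves the scheme at the single scale $\epsilon/R$. The error variance, in contrast, is dominated by the coarsest cells of the quantizer.

## 4 Evaluation for Standard Schemes

**Sparsification, quantization and noise.** Suppose each entry is kept with probability $p$, perturbed at noise level $\sigma$, and quantized with dithered step $a$. Then $\pi(s)=p\min\{1,s/a\}$. The condition defining $\delta_m$ becomes $mp\,\delta^4\gtrsim\delta^2+a\delta+\sigma^2+a\sigma$, so
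$$\mathcal E_m(R)\asymp\min\left\{1,\ R\left[\frac1{\sqrt{mp}}+\Big(\frac a{mp}\Big)^{1/3}+\Big(\frac{\sigma^2+a\sigma}{mp}\Big)^{1/4}\right]\right\}.\tag{3}$$
The following three schemes all have an error variance of constant order.

| Scheme | $\rho(\delta)$ for $\delta\le1$ | $\delta_m$ |
|---|---|---|
| Half of the entries kept | $\asymp1$ | $\asymp m^{-1/2}$ |
| One dithered bit per entry ($a=2$) | $\asymp\delta$ | $\asymp m^{-1/3}$ |
| Gaussian noise with $\sigma=1$ | $\asymp\delta^2$ | $\asymp m^{-1/4}$ |

Thus no bound in terms of the variance alone can be tight for all three.

**The value of the dither.** The one-bit scheme transmits $\mathrm{sign}(t-U)$, with $U$ uniform on $[-1,1]$. If the learner discards $U$, the report is a random sign with mean $t$, as in the randomized rounding of [2]. For this report, the first two statements of Lemma 1(a), and Lemma 1(b) at $t=1/2$, hold with $\rho(\delta)=\min\{1,\delta^2\}$. To see this, take $\hat e$ to be the sign minus $u$, and note that the $\chi^2$-divergence at $t=1/2$ is $4e^2/3$.

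The proof of Theorem 1 uses nothing else about the scheme. The same transmitted bits therefore give the rate $m^{-1/3}$ with the dither and $m^{-1/4}$ without it.

**Allocating bits.** Keep a fraction $1/b$ of the entries, with $b=\lceil\frac12\log_2m\rceil$ bits each. This also costs one bit per entry on average, but (3) now gives $\delta_m\asymp\sqrt{(\log m)/m}$. Few precise entries are worth polynomially more than many coarse ones.

**Decaying spectra.** Fix $R\ge2$ and $\beta\in(0,1]$. Consider the pairs with $d_\infty(\lambda)\le2\lambda^{-\beta}$ for all $\lambda\le1$. For one dithered bit, $m_0\asymp\sqrt d/\lambda$. Theorem 2(a) and Proposition 3 then give the minimax rate $m^{-1/(2+\beta)}$ up to logarithmic factors, which approaches $m^{-1/2}$ as $\beta\to0$. For Gaussian noise with $\sigma=1$, we have $m_0\asymp\lambda^{-2}$, and the rate stays at $m^{-1/4}$ for every $\beta$.

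## 5 Conclusion

For independent, shift-invariant entrywise schemes, one scalar function determines the worst-case tradeoff between data reduction and classification error. An ordinary SVM achieves this tradeoff once the kernel matrix has been decoded. Three questions remain open: whether the logarithms in Theorem 2 can be removed, what the rates are for general non-Gaussian noise, and whether exact test entries allow a smaller error.

## Appendix

### Proof of Lemma 1

Put $s=\delta+\sigma$, so that $s^2/\pi(s)=\delta^2/\rho(\delta)$.

**(a)** Draw an independent, uniformly shifted grid of spacing $s$. From each closed grid interval that meets $\Xi$, select the leftmost threshold. Counted with multiplicity, the selected points form a stationary point process $N$ of intensity $\pi(s)/s$. An interval of length $\ell$ contains at most $3+\ell/s$ of them.

Let $e'=e+\sigma G$ and define
$$\hat e=\frac{s}{\pi(s)}\Big(N[u,u+e')-N[u+e',u)\Big),$$
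where a reversed interval is empty. The report says which thresholds lie below $u+e'$, so $\hat e$ can be computed. Stationarity and the bound on the count give
$$\mathrm E[\hat e\mid G]=e',\qquad|\hat e|\le\frac{3s+|e'|}{\pi(s)},\qquad \mathrm E[\hat e^2\mid G]\le\frac{(3s+|e'|)\,|e'|}{\pi(s)} .$$
Now use $\mathrm EG=0$, $\mathrm EG^2\le1$, $\pi(s)\ge\rho(\delta)$ and $s/\pi(s)\le\delta/\rho(\delta)$. The two facts about $G$ persist under symmetric truncation.

**(b)** We must show that $H^2\le C\pi(s)(\delta^2+e^2)/s^2$.

First suppose $\max\{\delta,|e|\}\ge\sigma$, so that $\delta^2+e^2\ge s^2/4$. Generate both reports from the same $\Xi$ and $G$. They differ with probability at most $\pi(|e|)\le(1+|e|/s)\pi(s)$. Since $H^2$ is at most twice the total variation distance, the claim follows.

Now suppose $\delta,|e|<\sigma$, and put $\varepsilon=e/\sigma$. Before quantization, the likelihood ratio is $\ell=\exp(\varepsilon G-\varepsilon^2/2)$, and $\|\ell-1\|_4\le C|\varepsilon|$. Condition on $\Xi$ and let $r=\mathrm{dist}(t,\Xi)/\sigma$. By data processing, the $\chi^2$-divergence between the reports is at most $C\varepsilon^2$. The report is constant on $\{|G|<r\}$, so for $r\ge1$ the divergence is also at most
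$$\mathrm E[(\ell-1)^2;|G|\ge r]+\frac{(\mathrm E[\ell-1;|G|\ge r])^2}{\Pr(|G|<r)}\le C\varepsilon^2e^{-r^2/4},$$
by Cauchy–Schwarz. Subadditivity gives $\Pr(r\le j)\le2j\pi(\sigma)$ for integers $j\ge1$. Averaging over $\Xi$, we obtain $H^2\le C\varepsilon^2\pi(\sigma)\le C\pi(s)e^2/s^2$. ∎

### Proof of Lemma 2

The dual form of (2) gives $V(\hat K)\le V(K)+\|\hat K-K\|_\square/(2\nu)$. The primal form gives $\mathrm EV(K)\le2L_R+\nu R^2/2$.

We now use the stability argument of [20]. Write $\hat K_{ij}=\langle\psi_i,\psi_j\rangle$ and $\ell_i(\mathrm w)=\phi(Y_i\langle\mathrm w,\psi_i\rangle)$. Let $\mathrm w$ be the primal minimizer, and let $\mathrm w_i$ be the minimizer without the $i$-th loss term. Adding the two strong convexity inequalities yields
$$\nu\|\mathrm w_i-\mathrm w\|^2\le\tfrac1n\big(\ell_i(\mathrm w_i)-\ell_i(\mathrm w)\big)\le\tfrac1n\sqrt\kappa\,\|\mathrm w_i-\mathrm w\|.$$
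Hence $\ell_i(\mathrm w_i)\le\ell_i(\mathrm w)+\kappa/(\nu n)$. By permutation invariance,
$$\mathrm E\ell_n(\mathrm w_n)=\frac1n\sum_i\mathrm E\ell_i(\mathrm w_i)\le2L_R+\frac{\nu R^2}2+\frac{\eta+2\kappa/n}{2\nu}.$$
Clipping does not increase the hinge loss, and the randomized prediction errs with probability equal to half the clipped hinge loss. Substituting $\nu$ completes the proof. ∎

### Proof of Proposition 1

Let $\mathcal K$ be the set of positive semidefinite matrices with diagonal at most $1$. Define
$$\|A\|_*=n^{-2}\max\Big\{\sum_{i,l}A_{il}\langle u_i,v_l\rangle:\ \|u_i\|,\|v_l\|\le1\Big\}.$$
Grothendieck's inequality states that $\|A\|_\square\le\|A\|_*\le2\|A\|_\square$, and $\|\cdot\|_*$ can be minimized over $\mathcal K-\tilde K$, for any given $\tilde K$, by semidefinite programming (see [21]). For $M\in\mathcal K$, write $\|M-K\|_F^2=\langle M-K,M\rangle-\langle M-K,K\rangle$. This shows that
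$$n^{-2}\|M-K\|_F^2\le2\|M-K\|_* .\tag{4}$$

If $\Delta$ is symmetric with zero diagonal and independent centered entries above the diagonal, then
$$\mathrm E\|\Delta\|_*\le Cn^{-3/2}\big(\mathrm E\|\Delta\|_F^2\big)^{1/2}.\tag{5}$$
Indeed, after symmetrization and conditionally on $\Delta$, the quantity $n^2\|\Delta\|_\square$ is a maximum of $4^n$ sub-Gaussian variables with parameter at most $2\|\Delta\|_F$.

*The decoder.* Call the data *level $j$* if each report has been independently erased with probability $1-2^{-j}$. For such data, use $2^j\hat e$ when the report is present and $0$ otherwise. This correction is unbiased, with second moment at most $C2^j(\delta^2+e^2)/\rho(\delta)$.

The decoder $\mathcal D_j$ for level $j$ returns $0$ if $2^j\delta^2\ge1$. Otherwise it proceeds as follows.

1. Split all pairs, including the erased ones, into $\Omega_1$ and $\Omega_2$ by fair coin tosses.
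2. For $a=1,2$, erase all reports outside $\Omega_a$ and run $\mathcal D_{j+1}$ to obtain $K^{(a)}$.
3. For each pair $(i,l)\in\Omega_a$, take $K^{(3-a)}_{il}$ as the guess. Let $\tilde K_{il}=\tilde K_{li}$ be the guess plus its correction. Set the diagonal of $\tilde K$ to $0$.
4. Return a minimizer of $\|M-\tilde K\|_*$ over $M\in\mathcal K$, computed to accuracy $1/n$.

Since $\delta^2\ge1/n$, running $\mathcal D_0$ makes $O(n)$ recursive calls.

*The error.* Let $\eta_j$ be the expected $\|\cdot\|_*$-error of $\mathcal D_j$ on level-$j$ data. Each input in step 2 has exactly the law of level-$(j+1)$ data.

Off the diagonal, $\tilde K-K=\Delta^{(1)}+\Delta^{(2)}$, where $\Delta^{(a)}$ is supported on $\Omega_a$. Condition on the split and on everything used to compute $K^{(3-a)}$. The reports in $\Omega_a$ are then still independent level-$j$ reports, so (5) applies to $\Delta^{(a)}$. Using (4), Jensen's inequality and $1/(n\rho(\delta))\le\delta^2$, we get
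$$\eta_j\le2\,\mathrm E\|\tilde K-K\|_*+\frac1n\le C_0\sqrt{2^j\delta^2\,(\delta^2+\eta_{j+1})}$$
for a universal constant $C_0$. The terms of order $1/n\le\delta^2$ have been absorbed.

At the terminal level, $\eta_j\le1\le2^j\delta^2$. Choose $C_1\ge1$ with $C_0\sqrt{1+2C_1}\le C_1$. Backward induction gives $\eta_j\le C_12^j\delta^2$ for every $j$, and $j=0$ is the claim. ∎

### Proof of Proposition 2

We use two standard inequalities.

* *Matrix Bernstein* [22]. Let $A_l$ be independent centered matrices with at most $n$ rows and columns. Suppose $\|A_l\|\le b$, and that $\|\sum\mathrm EA_lA_l^T\|$ and $\|\sum\mathrm EA_l^TA_l\|$ are at most $v^2$. Then $\|\sum A_l\|\le C(v\sqrt{\log n}+b\log n)$ with probability at least $1-n^{-6}$.
* *Covariance concentration*, a consequence of the intrinsic-dimension version [22,23]. Suppose $d_\infty(\lambda)\le d$ with $d\ge1$, and let $\hat\Sigma$ be the empirical version of $\Sigma$ from $k\ge Cd$ points. With probability at least $1-Cd\,e^{-ck/d}$,
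$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).\tag{6}$$

If (6) holds for $\lambda$, it holds for every larger value. We write $\|A\|_{2,\infty}$ for the largest Euclidean norm of a row of $A$.

*The decoder.* Let $T=\lceil\log_2(1/\lambda)\rceil$, $\lambda_t=2^{T-t}\lambda$ and $k=\lfloor n/(2T)\rfloor$. Put $\delta=\lambda\sqrt d$ and $\rho=\rho(\delta)$. The hypotheses give $k\rho\ge Cd\log^2n$, with $C$ as large as we wish.

Take disjoint groups $V_1,\dots,V_{2T}$ of $k$ indices each, with $n\in V_{2T}$. Put $I_t=V_{t+1}\cup\dots\cup V_{2T}$, and start from $\hat K^{(0)}=0$.

At stage $t=1,\dots,T$, write $V=V_t$ and $\Lambda=k\lambda_t$. Apply Lemma 1(a) to correct $\hat K^{(t-1)}$ on all pairs inside $V$ and all pairs between $V$ and $I_t$, leaving the diagonal unchanged. None of these reports has been used before. We obtain a symmetric matrix $\tilde K=K_{VV}+\Delta$, and vectors $z_i=K_{Vi}+\xi_i$ for $i\in I_t$.

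Let $U$ and $\Theta$ hold the eigenvectors and eigenvalues of $\tilde K$ whose eigenvalue is at least $\Lambda$. Set
$$J=U\Theta^{-1}U^T,\qquad\hat K^{(t)}_{ij}=z_i^TJz_j\quad(i,j\in I_t).$$
Return $\hat K^{(T)}$ on $I=I_T$, or return $0$ if one of its diagonal entries exceeds $31$.

*The induction.* Condition on a sample for which (6) holds in every group. Also condition on all Gaussian variables in the reports being at most $4\sqrt{\log n}$ in absolute value. Together these events fail with probability at most $1/(2n)$.

We show that $E^{(t)}=K-\hat K^{(t)}$ satisfies
$$|E^{(t)}_{ij}|\le30\lambda_td,\qquad\sum_{l\in V'}\big(E^{(t)}_{il}\big)^2\le1200\,k\lambda_t^2d\tag{7}$$
for all $i,j\in I_t$ and all groups $V'\subset I_t$. This is true for $t=0$, because $\lambda_0\ge1$.

Assume (7) at stage $t-1$, and condition on the earlier stages. The entries of the $\xi_i$ and the entries of $\Delta$ above the diagonal are independent and centered. They, and the diagonal entries of $\Delta$, are bounded by $b=C\lambda_td\sqrt{\log n}/\rho$. For a fixed index, the variances over any group sum to at most $v^2=Ck\lambda_t^2d/\rho$. Therefore
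$$\tau:=C(v\sqrt{\log n}+b\log n)\le\Lambda/10 .$$

Let $F$ be the operator with rows $\Phi(X_l)$, $l\in V$. Put $S=F^TF+\Lambda$ and $\psi_i=S^{-1/2}\Phi(X_i)$. By (6),
$$\|\psi_i\|^2\le2d/k,\qquad\Big\|\sum_{i\in V'}\psi_i\psi_i^T\Big\|\le3.\tag{8}$$
The matrix $B=K_{VV}(K_{VV}+\Lambda)^{-1}$ satisfies $B^2\preceq B$ and $B_{ll}=\|\psi_l\|^2$. Hence $\|B\|_{2,\infty}\le\sqrt{2d/k}$.

*Step 1: the rows of $U$ are short.* Let $\Delta_l$ be $\Delta$ with row and column $l$ set to zero. The matrix $B_{j,l}=\Delta_l^jB$ is independent of the row $\Delta_{l\cdot}$. By Bernstein's inequality, we may assume that $\|\Delta\|\le\tau$ and
$$\|\Delta_{l\cdot}B_{j,l}\|\le\tau\|B_{j,l}\|_{2,\infty}\qquad(l\in V,\ 0\le j\le k).$$
It follows that $\|(\Delta-\Delta_l)B_{j,l}\|_F\le2\tau\|B_{j,l}\|_{2,\infty}$.

Put $D_{j,l}=\Delta^jB-B_{j,l}$, $p_j=\|\Delta^jB\|_{2,\infty}$ and $q_j=\max_l\|D_{j,l}\|_F$. We have the identities
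$$D_{j+1,l}=\Delta D_{j,l}+(\Delta-\Delta_l)B_{j,l},\qquad(\Delta^{j+1}B)_{l\cdot}=\Delta_{l\cdot}B_{j,l}+\Delta_{l\cdot}D_{j,l}.$$
They give
$$q_{j+1}\le\tau q_j+2\tau(p_j+q_j),\qquad p_{j+1}\le\tau(p_j+q_j)+\tau q_j .$$
Since $q_0=0$, we obtain $p_j\le(5\tau)^j\sqrt{2d/k}$ for $j\le k$. For $j>k$, the same bound follows from $p_j\le\tau^j$.

The equation $\tilde KU=U\Theta$ can be written as $U=BZ+\Delta U\Theta^{-1}$, where $Z=U+(\Lambda-\Delta)U\Theta^{-1}$ has norm at most $3$. Thus $U=\sum_{j\ge0}\Delta^jBZ\Theta^{-j}$, and
$$\|U\|_{2,\infty}\le6\sqrt{2d/k}.$$

*Step 2: augmented features.* The vectors $\xi_i$ are independent of $U$. By Bernstein's inequality, we may assume that $\|U^T\xi_i\|\le\tau\|U\|_{2,\infty}$ for all $i\in I_t$. We may also assume that the matrix $(\xi_i)_{i\in V'}$ has norm at most $\tau$ for each group $V'\subset I_t$. Together with (8), this shows that the vectors $\zeta_i=(\psi_i,\,U^T\xi_i/\Lambda)$ satisfy
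$$\|\zeta_i\|^2\le3d/k,\qquad\Big\|\sum_{i\in V'}\zeta_i\zeta_i^T\Big\|\le4.\tag{9}$$

*Step 3: the error is a bounded bilinear form.* Take the polar decomposition $F=K_{VV}^{1/2}O$, with $\|O\|\le1$, and let $A=K_{VV}^{1/2}(K_{VV}+\Lambda)^{1/2}$. Then
$$z_i=AO\psi_i+\xi_i,\qquad K_{ij}=\psi_i^T(\Lambda+O^TK_{VV}O)\psi_j .$$
Consequently $E^{(t)}_{ij}=\zeta_i^TM\zeta_j$, where
$$M=\begin{pmatrix}\Lambda+O^T(K_{VV}-AJA)O&-\Lambda\,O^TAJU\\-\Lambda\,U^TJAO&-\Lambda^2\Theta^{-1}\end{pmatrix}.$$

Since $\|A-K_{VV}\|\le\Lambda/2$, the matrix $D=A-\tilde K$ has norm at most $\Lambda$. Also $J\tilde K=UU^T$ and $\|J\|\le1/\Lambda$. Hence $\|JA\|\le2$ and
$$AJA=\tilde KJ\tilde K+DUU^T+UU^TD+DJD .$$
The eigenvalues of $\tilde K-\tilde KJ\tilde K$ lie in $[-\tau,\Lambda]$, so $\|K_{VV}-AJA\|\le5\Lambda$. It follows that $\|M\|\le10\Lambda$.

Combined with (9), this proves (7) at stage $t$. At the last stage, $I$ consists of $T$ groups, so $\|E^{(T)}\|\le10\Lambda\cdot4T=40\lambda|I|$. The diagonal of $\hat K^{(T)}$ is at most $1+30\lambda d\le31$. We applied Bernstein's inequality at most $n^4$ times, so the total failure probability is at most $1/n$. ∎

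### Proof of Proposition 3

*The instance.* Let $X$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let
$$K(x,x')=\tfrac12+\lambda\langle x,x'\rangle .$$
The diagonal is constant, and $d_\infty(\lambda')=(1+2\lambda')^{-1}+d\lambda/(\lambda+\lambda')$, as claimed.

Let $\omega=1/16$, and let $\theta$ be a large universal constant. For a unit vector $v$, set $Y=-1$ if $\langle v,X\rangle\in[-\theta-\omega,-\theta]$, and $Y=1$ otherwise. Write $p_-=\Pr(Y=-1)$, which does not depend on $v$.

*The benchmark is below $p_-$.* Put $z=-\theta-\langle v,X\rangle$ and consider $f=1-sz$, where $s=\frac14\min\{1/\theta,R\sqrt\lambda\}$. Its squared norm is $2(1+s\theta)^2+s^2/\lambda\le R^2$. Its hinge risk is $2p_--s\Gamma$, where
$$\Gamma=\mathrm E[z;\,0\le z\le\omega]-\mathrm E[z;\,z>\omega].$$
As $d\to\infty$, the variable $\langle v,X\rangle$ has variance one and converges to a standard normal. In the limit, $z$ has density proportional to $e^{-\theta z-z^2/2}$, so $\Gamma>0$ once $\theta$ is large enough. Fix such a $\theta$. For $d\ge C$ we then have $\Gamma\ge c$, and
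$$L_R\le p_--c\min\{1,R\sqrt\lambda\}.\tag{10}$$

It remains to show that every learner has error at least $p_--e^{-cd}$, on average over a uniformly random $v$.

*Step 1: a reference experiment.* Write $x=X_n$, $e_i=\lambda\langle X_i,x\rangle$ and $q=Q_{1/2}$. Let $\ell_e$ be the density of the absolutely continuous part of $Q_{1/2+e}$ with respect to $q$. Split $Q_{1/2+e}$ into the measure $\min\{\ell_e,4\}\,q$ and a remainder, whose mass we call $r(e)$. Attach a *flag* to a report of the test point when it comes from the remainder.

We have $\ell-4\le4(\sqrt\ell-1)^2$ for $\ell\ge4$, and $(\min\{\ell,4\}-1)^2\le9(\sqrt\ell-1)^2$ for all $\ell\ge0$. Writing $a(e)=1+e^2/\delta^2$, these inequalities give
$$r(e)\le4h\,a(e),\qquad\int\min\{\ell_e,4\}^2\,dq\le1+9h\,a(e).$$

Let $\mathcal O$ consist of $X_1,\dots,X_m$ and the test point's reports and flags. Let $\mathbb P$ be the law of $(x,\mathcal O)$.

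Define $\mathbb P_0$ with the same law for the points, but flag each report independently with probability $h/(1+h)$. Unflagged reports are drawn from $q$. Flagged reports are drawn from the normalized remainder, or from $q$ if the remainder is zero.

Given $x$, the $e_i$ are i.i.d. with $\mathrm Ee_i^2\le\delta^2$ and $\mathrm Ee_i^4\le3\delta^4$. Thus $\mathrm Ea\le2$ and $\mathrm Ea^2\le6$, and
$$\mathrm E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le\Big[(1+h)\,\mathrm E\big(1+9ha+16ha^2\big)\Big]^m\le e^{115mh}.\tag{11}$$

*Step 2: the posterior avoids small subspaces.* Say that $x$ is *near* a subspace $L$ if $\mathrm{dist}(x,L)<\sqrt d/2$. Let $L(\mathcal O)$ be any measurable choice of a subspace of dimension at most $d/8$.

Let $L_0$ be the span of the training points with flagged reports. Under $\mathbb P_0$, this subspace is independent of $x$, and $\mathcal O$ depends on $x$ only through its projection onto $L_0$. Since $mh\le cd$ with $c$ small, each of the following holds under $\mathbb P_0$ outside an event of probability $e^{-cd}$.

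1. There are at most $d/8$ flags, by the Chernoff bound.
2. The component $x^\perp$ of $x$ orthogonal to $L_0$ satisfies $\|x^\perp\|^2\ge d/2$.
3. The projection of $x^\perp$ onto $L+L_0$ has squared norm at most $\|x^\perp\|^2/2$.

Items 2 and 3 follow from concentration on the sphere. For item 3, note that the direction of $x^\perp$ is uniform in $L_0^\perp$, given $\mathcal O$ and $x-x^\perp$.

When all three hold, $x$ is not near $L$. By (11) and Cauchy–Schwarz, $\mathbb P(x\text{ is near }L)\le e^{-cd}$, provided $mh/d$ is small enough.

Let $\mu$ be the posterior law of $x$ given $\mathcal O$ under $\mathbb P$. Choose $L(\mathcal O)$, from a countable dense family, to maximize $\mu(\text{near }L)$ within a factor of two. Markov's inequality shows that, with probability at least $1-e^{-cd}$,
$$\mu(\text{near }L)\le\tfrac18\qquad\text{for all }L\text{ with }\dim L\le d/8.\tag{12}$$

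*Step 3: the negative label is almost never the likelier one.* Write $v=g/\|g\|$, where $g\sim N(0,\mathrm{Id}/d)$ is independent of $(x,\mathcal O)$. Outside an event of probability $e^{-cd}$, we have $|\|g\|-1|\le\omega/(2\theta+2\omega)$. In that case, $Y_n=-1$ implies that $\langle g,x\rangle$ lies in a fixed interval $B$ of length $2\omega$.

Fix $\mathcal O$ satisfying (12). Draw $x^1,\dots,x^k$ independently from $\mu$, where $k=\lfloor d/8\rfloor$. Condition on the points before $x^j$ and on their inner products with $g$. With probability at least $7/8$, the point $x^j$ is not near their span. The variable $\langle g,x^j\rangle$ is then Gaussian with variance at least $1/4$, so it lies in $B$ with probability at most $1/8$. Therefore
$$\mathrm E_g\big[\mu(\langle g,\cdot\rangle\in B)^k\big]\le4^{-k}.$$
By Markov's inequality, $\mu(\langle g,\cdot\rangle\in B)>1/2$ has probability at most $2^{-k}$.

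Finally, reveal $v$ and $\mathcal O$ to the learner. The training labels and the remaining reports then carry no further information about $x$. We have shown that $\bar p=\Pr(Y_n=-1\mid v,\mathcal O)$ exceeds $1/2$ with probability at most $e^{-cd}$. Every learner therefore has average error at least
$$\mathrm E\min\{\bar p,1-\bar p\}\ge p_--e^{-cd}.$$
Together with (10), this proves the proposition for some $v$. ∎

### Proof of Theorem 1

For the upper bound, apply Proposition 1 with $\delta=2\delta_m$. Run the decoder on randomly permuted indices and undo the permutation, so that Lemma 2 applies. Since $1/n\le\delta_m^2$, the excess error is at most $CR\delta_m$. It is also trivially at most $1$.

For the lower bound, let $A$ be a large universal constant. Take $d=\lceil A\max\{1,\delta_m^{-2}\}\rceil$ and $\lambda=1/(2d)$. Then $\delta=1/(2\sqrt d)\le\delta_m/(2\sqrt A)$, and the definition of $\delta_m$ gives
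$$\frac{m\rho(\delta)}{4d}=m\delta^2\rho(\delta)\le\frac1A\,m\Big(\frac{\delta_m}2\Big)^2\rho\Big(\frac{\delta_m}2\Big)<\frac1A .$$
By Lemma 1(b), Proposition 3 applies with $h=C\rho(\delta)$. For large $A$, the term $e^{-cd}$ is at most half of $c\min\{1,R\sqrt\lambda\}$. Since $\sqrt\lambda\ge c\min\{1,\delta_m\}$ and $R\ge2$, the bound follows. ∎

### Proof of Theorem 2

**(a)** The cut norm on $I$ is at most the spectral norm divided by $|I|$. It is also at most the largest absolute entry. Proposition 2 therefore gives an expected cut-norm error of at most $40\lambda+32/n$. Apply Lemma 2 to the points in $I$ with $\kappa=31$, and use $1/m\le\lambda$.

**(b)** Apply Proposition 3 in dimension $d'=\lfloor d/2\rfloor$, with $h=C\rho(\lambda\sqrt{d'})\le C\rho(\lambda\sqrt d)$. The condition on $mh$ follows from $m\le cm_0$, and the instance satisfies $d_\infty(\lambda)\le1+d'\le d$. The assumption $d\ge C\log(1/\lambda)$ makes $e^{-cd'}$ at most half of the main term. ∎
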